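\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\def\eu{\mathrm{e}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\inr}{\mathsf{INR}}
\newcommand{\mug}{\mathsf{I_g}}
\newcommand{\pam}{\mathrm{PAM}}
\newcommand{\cic}{\mathcal{C}_{\rm IC}}
\newcommand{\cob}{\mathcal{C}_{\rm OR}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{On the Symmetric Gaussian Interference Channel with One Oblivious Receiver: A Short Proof of a Two-Bit Sum-Capacity Gap in Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver that does not have an interferer's codebook cannot decode the interfering message. Dytso, Tuninetti and Devroye showed that this costs little in the real symmetric two-user Gaussian Interference Channel with one Oblivious Receiver (G-IC-OR): in strong and very strong interference, its sum-capacity is within $O(\log\log\snr)$ of that of the classical G-IC. They later reduced the gap to a constant by means of the Ozarow--Wyner bound.
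This note gives a simpler proof, with a sum-capacity gap of at most $2$ bits whenever $\inr\ge\snr$. Achievability uses only single-user random coding, the chain rule, and the fact that rounding recovers a suitably spaced discrete symbol up to an error whose entropy is below half a bit. One calculation covers both regimes.
Combined with the Han--Kobayashi inner bound, the same fact gives the whole capacity region of the classical G-IC, for arbitrary positive gains, to within $2$ bits for the non-oblivious user and $1$ bit for the oblivious one.
\end{abstract}

\section{Introduction}
When interference is strong, the capacity of the two-user Gaussian Interference Channel (G-IC) is attained by having each receiver decode both messages \cite{carleial,sato}. This option is closed to an \emph{oblivious receiver}, which holds only the codebook of its own transmitter. Such a receiver can still estimate the interference one symbol at a time, provided that the symbols lie on a coarse enough grid. The purpose of this note is to turn that observation directly into a proof that little sum-capacity is lost.

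\subsection{Past Work}
Oblivious nodes were modeled through random codebook indices in \cite{sanderovich,simeone}, and the interference channel with one oblivious receiver was formulated in \cite{dytsoISIT}. The main theorem of Dytso, Tuninetti and Devroye \cite[Section VII]{source} states that, in strong and very strong interference, the symmetric G-IC-OR loses $O(\log\log\snr)$ bits of sum-capacity relative to the G-IC. They evaluate a Han--Kobayashi type region \cite{hk} with one Pulse Amplitude Modulation (PAM) input and one Gaussian input. Their estimate of the differential entropy of a Gaussian mixture requires a received spacing that grows with $\snr$, and this causes the $\log\log$ term.

The closest work, and the simplest earlier proof that we know, is their journal paper \cite{journal}. There the mixture estimate is replaced by the Ozarow--Wyner bound \cite{ow}, which is proved by dithering the input and bounding a conditional differential entropy through linear estimation. The Han--Kobayashi type region is then evaluated and compared with the outer bound regime by regime. The result \cite[Theorem 14]{journal} is a gap of $\frac12\log(12\pi\eu)\approx3.34$ bits per user for the whole capacity region of the symmetric channel, weak interference included. Schemes in which both receivers treat interference as noise are studied in \cite{friend,qiu}. In particular, \cite{qiu} obtains a constant gap for arbitrary gains by translating layered schemes from the deterministic model in a number of subregimes.

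Our inputs, and the rule $N=\lfloor\sqrt{1+x}\rfloor$ for the constellation size, are those of \cite{source,journal}. Bounding a rate loss by the entropy of the rounded noise is also a known device, used to compare Gaussian and deterministic networks \cite{bresler,adt}. The conditional entropy of a grid point in Gaussian noise is estimated by other means in \cite{melbourne}. What we add is the argument that reduces the theorem of \cite{source} to one such rounding step.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:model} recalls the model and the outer bound. The rest is organized as follows.
\begin{enumerate}
\item Section~\ref{sec:tool} shows, by rounding, that a uniform $N$-point PAM symbol has at most half a bit of uncertainty after passing through a Gaussian channel whose signal-to-noise ratio is at least $N^2-1$.

\item Section~\ref{sec:ach} deduces an achievable region for the symmetric G-IC-OR with $\inr\ge\snr$. No multi-user coding theorem is needed, and no differential entropy of a Gaussian mixture is estimated.

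\item Section~\ref{sec:gap} concludes that the sum-capacity gap is at most $2$ bits for $\inr\ge\snr$, without separating strong from very strong interference. This completes the proof of the theorem of \cite{source}, using no result of \cite{source,journal,ow}.

\item Section~\ref{sec:ext} is a supplement. It uses the Han--Kobayashi region to cover the whole capacity region for arbitrary positive gains, with gaps of $2$ bits for user~1 and $1$ bit for user~2, again without distinguishing interference regimes.
\end{enumerate}

\subsection{Notation}
Logarithms are to base $2$, $[x]^+:=\max(x,0)$, and $\mug(x):=\frac12\log(1+x)$. We use the identity
\begin{align}
\mug(x)+\mug\left(\frac{y}{1+x}\right)=\mug(x+y).
\label{eq:identity}
\end{align}
For $N\ge2$, $\pam(N)$ is the uniform distribution on $N$ equally spaced points with zero mean and unit energy. Its spacing is $\sqrt{12/(N^2-1)}$. We let $\pam(1)$ be the point mass at zero.

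\section{Channel Model}
\label{sec:model}
We work in the model of \cite{source}. The symmetric channel is
\begin{subequations}
\label{eq:channel}
\begin{align}
Y_1&=\sqrt{\snr}\,X_1+\sqrt{\inr}\,X_2+Z_1,\\
Y_2&=\sqrt{\inr}\,X_1+\sqrt{\snr}\,X_2+Z_2,
\end{align}
\end{subequations}
with real inputs, $\snr,\inr>0$, and i.i.d.\ $\mathcal N(0,1)$ noises. Transmitter $i$ maps a uniform message $W_i$ and a random \emph{codebook index} $F_i$, taken from a finite set, to a codeword $X_i^n$. The variables $W_1,W_2,F_1,F_2$ are independent, and the average power constraint is $\frac1n\mathbb E\|X_i^n\|^2\le1$.

Receiver~1 decodes $W_1$ from $(Y_1^n,F_1,F_2)$. Receiver~2 is oblivious and decodes $W_2$ from $(Y_2^n,F_2)$. In addition, $X_1^n$ must be i.i.d.\ when averaged over $(W_1,F_1)$. The model allows time sharing, which our codes do not use.

The capacity region $\cob$ is the closure of the set of rate pairs achievable with vanishing average error probability. Let $\cic$ be the capacity region of the classical G-IC, and let $C_{\rm OR}$ and $C_{\rm IC}$ be the two sum-capacities. Revealing $F_1$ to receiver~2 can only help, so $\cob\subseteq\cic$.

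Interference is \emph{strong} if $\snr\le\inr<\snr(1+\snr)$ and \emph{very strong} if $\inr\ge\snr(1+\snr)$. In both cases every pair in $\cic$ satisfies \cite{carleial,sato}
\begin{align}
R_1,R_2\le\mug(\snr),\quad R_1+R_2\le\mug(\snr+\inr).
\label{eq:outer}
\end{align}
We recall the reason. The individual bounds are the interference-free capacities. After decoding $W_1$, receiver~1 knows $X_1^n$ and $\sqrt{\inr}\,X_2^n+Z_1^n$. As $\inr\ge\snr$, it can simulate $Y_2^n$ from these, and hence decode $W_2$ as well. Both messages are thus recovered through one Gaussian channel with signal variance at most $\snr+\inr$, which gives the sum bound.

By \eqref{eq:identity} and \eqref{eq:outer}, for $\inr\ge\snr$ we have
\begin{align}
C_{\rm IC}&\le\mug(\snr)+\mug(\rho),\label{eq:sumouter}\\
\text{where}\quad\rho&:=\min\left(\snr,\frac{\inr}{1+\snr}\right).\notag
\end{align}

\section{Main Tool}
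\label{sec:tool}
The only property of PAM that we need is the following.

\begin{thm}
\label{thm:round}
Let $X\sim\pam(N)$ and $Z\sim\mathcal N(0,1)$ be independent. If $t\ge N^2-1$, then
\[
H\big(X\,\big|\,\sqrt t\,X+Z\big)\le\tfrac12 .
\]
\end{thm}
\begin{IEEEproof}
The case $N=1$ is trivial. Lowering $t$ degrades the channel, so we may take $t=N^2-1$. Then $\sqrt t\,X$ lies on an infinite grid of step $\sqrt{12}$. Rounding the output to the nearest grid point gives $\sqrt t\,X+\sqrt{12}\,K$, where $K$ is the integer nearest to $Z/\sqrt{12}$. The output and $K$ together determine $X$, and so
\[
H\big(X\,\big|\,\sqrt t\,X+Z\big)\le H(K).
\]

The right side is an absolute constant. To evaluate it, put $q_k:=\mathbb P[K=k]=q_{-k}$. From $\mathbb P[Z>\sqrt3]=0.04163\ldots$ we get $q_0>0.9167$ and $q_1<0.0417$, while $q_k\le\eu^{-3(2k-1)^2/2}$ for $k\ge2$. The terms with $k=0$, $|k|=1$ and $|k|\ge2$ therefore contribute less than $0.116$, $0.383$ and $0.001$ to $H(K)$, respectively.
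\end{IEEEproof}

Fano's inequality would charge $\log(N-1)$ bits for each rounding error, and for this reason it gives no constant gap at fixed spacing \cite[Section II-A]{friend}. Describing the error by its offset $K$ removes the dependence on $N$.

\section{An Achievable Region for the G-IC-OR}
\label{sec:ach}
Both receivers decode $W_2$ with $X_1$ treated as noise. Receiver~1 then subtracts $X_2$ and decodes $W_1$.

\begin{thm}
\label{thm:ach}
Let $\inr\ge\snr$, and let $N$ be a positive integer with $N^2-1\le\rho$. Then $\cob$ contains all non-negative pairs with
\[
R_1\le\left[\log N-\tfrac12\right]^+,\qquad
R_2\le\left[\mug(\snr)-\tfrac12\right]^+ .
\]
\end{thm}
\begin{IEEEproof}
Take independent $X_1\sim\pam(N)$ and $X_2\sim\mathcal N(0,1)$. Given $X_2$, receiver~1 sees $X_1$ through a Gaussian channel with signal-to-noise ratio $\snr$. Receiver~2 sees $X_1$ through a Gaussian channel with signal-to-noise ratio $\inr/(1+\snr)$. Both ratios are at least $N^2-1$, so Theorem~\ref{thm:round} gives
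\[
H(X_1|Y_1,X_2)\le\tfrac12,\qquad H(X_1|Y_2)\le\tfrac12 .
\]
By the chain rule, not knowing $X_1$ costs receiver $j$ at most its uncertainty about $X_1$:
\begin{align*}
I(X_2;Y_j)&=I(X_2;Y_j|X_1)-I(X_2;X_1|Y_j)\\
&\ge I(X_2;Y_j|X_1)-H(X_1|Y_j).
\end{align*}
Consequently
\begin{subequations}
\label{eq:three}
\begin{align}
I(X_1;Y_1|X_2)&\ge\log N-\tfrac12,\label{eq:a}\\
I(X_2;Y_2)&\ge\mug(\snr)-\tfrac12,\label{eq:b}\\
I(X_2;Y_1)&\ge\mug(\inr)-\log N\ge\mug(\snr)-\tfrac12.\label{eq:c}
\end{align}
\end{subequations}
The last step holds because $\log N\le\mug\big(\frac{\inr}{1+\snr}\big)$ and $\snr\le\inr$, so that, by \eqref{eq:identity},
\[
\mug(\snr)+\log N\le\mug(\snr+\inr)\le\mug(\inr)+\tfrac12 .
\]

We now apply Shannon's random coding theorem \cite{elgamalkim}: on a memoryless channel, a codebook drawn i.i.d.\ from $P_X$ at a rate below $I(X;Y)$ has vanishing error probability on average over the draw. Back off each positive rate by an arbitrarily small amount; a user with rate zero has a single message. Draw the two codebooks independently, with i.i.d.\ entries distributed as $X_1$ and $X_2$.

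Let $F_1$ be the first codebook itself. It takes finitely many values, and $X_1^n$ is i.i.d.\ with power at most one, as the model requires. For a decoder that ignores $F_1$, each channel $X_2\to Y_j$ is then memoryless. By \eqref{eq:b} and \eqref{eq:c}, both receivers recover $W_2$. Receiver~1 subtracts $\sqrt{\inr}\,X_2^n$ and recovers $W_1$ by \eqref{eq:a}. The total error probability vanishes by the union bound.

Finally, the entries of the second codebook have mean square at most one with probability tending to $1/2$, by the central limit theorem. Some realization therefore meets the power constraint and has vanishing error probability. Fix it, so that $F_2$ is constant.
\end{IEEEproof}

\section{Finite SNR Performance}
\label{sec:gap}
We can now prove the main theorem of \cite{source}, with a constant in place of $O(\log\log\snr)$.

\begin{thm}
\label{thm:main}
For the symmetric G-IC-OR in strong or very strong interference, that is, for all $\inr\ge\snr$,
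\[
C_{\rm IC}-2\le C_{\rm OR}\le C_{\rm IC}.
\]
\end{thm}
\begin{IEEEproof}
Take $N=\lfloor\sqrt{1+\rho}\rfloor$ in Theorem~\ref{thm:ach}. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $\log N\ge\mug(\rho)-1$. Hence
\begin{align}
\left(\left[\mug(\rho)-\tfrac32\right]^+,\ \left[\mug(\snr)-\tfrac12\right]^+\right)\in\cob .
\label{eq:point}
\end{align}
Adding the two coordinates and comparing with \eqref{eq:sumouter} gives the lower bound. The upper bound follows from $\cob\subseteq\cic$.
\end{IEEEproof}

The accompanying conclusions of \cite{source}, on the whole region in very strong interference and on the generalized degrees of freedom (gDoF), follow at once.

\begin{cor}
For the symmetric channel in very strong interference, $(R_1,R_2)\in\cic$ implies $([R_1-\frac32]^+,[R_2-\frac12]^+)\in\cob$. Moreover, if $\inr=\snr^\alpha$ with $\alpha\ge1$, then the G-IC-OR has the sum-gDoF of the G-IC:
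\[
\lim_{\snr\to\infty}\frac{C_{\rm OR}}{\mug(\snr)}
=\lim_{\snr\to\infty}\frac{C_{\rm IC}}{\mug(\snr)}=\min(\alpha,2).
\]
\end{cor}
\begin{IEEEproof}
In very strong interference $\rho=\snr$, so the first claim follows from \eqref{eq:outer} and \eqref{eq:point}. The second follows from \eqref{eq:sumouter} and \eqref{eq:point}, because $\mug(\rho)/\mug(\snr)\to\min(1,\alpha-1)$.
\end{IEEEproof}

\section{The Whole Region for Arbitrary Gains}
\label{sec:ext}
Nothing above depends on this section. We now consider
\begin{align}
Y_i=\sqrt{S_i}\,X_i+\sqrt{I_i}\,X_j+Z_i,\quad\{i,j\}=\{1,2\},
\label{eq:general}
\end{align}
with arbitrary $S_1,S_2,I_1,I_2>0$. The idea is to choose $N$ according to the amount of interference created by a classical code, instead of choosing it from the channel gains.

We first extend Theorem~\ref{thm:round} to every $t$. The bounds have the same form as those in \cite{journal}. The proof uses the standard expression of the gap to capacity as a relative entropy (see, e.g., \cite{wuverdu}).

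\begin{lem}
\label{lem:all}
Let $D\sim\pam(N)$, $G\sim\mathcal N(0,s)$ and $Z'\sim\mathcal N(0,1+\nu)$ be independent, and let $Y=\sqrt t\,D+G+Z'$, where $s,t\ge0$ and $0\le\nu\le1$. Then
\begin{align*}
I(D,G;Y)&\ge\min\big(\mug(s+\nu)+\log N,\,\mug(s+\nu+t)\big)-1,\\
I(G;Y)&\ge\min\big(\mug(s+\nu),\,\mug(s+\nu+t)-\log N\big)-1.
\end{align*}
\end{lem}
\begin{IEEEproof}
Put $J(u):=I(D;\sqrt u\,D+Z)$, with $Z$ standard Gaussian, and $u_0:=N^2-1$. We claim that
\begin{align}
J(u)\ge\min(\log N,\mug(u))-\tfrac12\quad\text{for all }u\ge0.
\label{eq:J}
\end{align}
For $u\ge u_0$ this is Theorem~\ref{thm:round}. For $u<u_0$, the difference $\mug(u)-J(u)$ is the relative entropy of the law of $\sqrt u\,D+Z$ with respect to $\mathcal N(0,1+u)$. These two laws are obtained from their counterparts at $u_0$ by scaling by $\sqrt{u/u_0}$ and adding independent $\mathcal N(0,1-u/u_0)$ noise. By data processing,
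\[
\mug(u)-J(u)\le\mug(u_0)-J(u_0)=\log N-J(u_0)\le\tfrac12,
\]
which proves \eqref{eq:J}. By the chain rule,
\[
I(D,G;Y)=J\left(\frac{t}{1+s+\nu}\right)+\mug(s+\nu)-\mug(\nu).
\]
The first bound now follows from \eqref{eq:J}, \eqref{eq:identity} and $\mug(\nu)\le\frac12$. The second follows on subtracting $I(D;Y|G)\le\log N$.
\end{IEEEproof}

We also use the Han--Kobayashi region \cite{hk} with no common message for user~1, as stated in \cite[Proposition 3]{journal}. If $X_1$ is independent of $(U,X_2)$ and $\mathbb E[X_i^2]\le1$, then $\cob$ contains all non-negative pairs with
\begin{subequations}
\label{eq:hk}
\begin{align}
R_1&\le I(X_1;Y_1|U),\\
R_2&\le I(X_2;Y_2),\\
R_1+R_2&\le I(X_1,U;Y_1)+I(X_2;Y_2|U).
\end{align}
\end{subequations}
To keep the codebook indices finite, Gaussian components of the inputs below are understood as limits of finite quantizations of no larger power. This is legitimate because each term in \eqref{eq:hk} is then a difference of entropies of the form $h(A+Z_i)$, and these are continuous under mean-square convergence of $A$ \cite{pw}.

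\begin{thm}
For the channel \eqref{eq:general} with receiver~2 oblivious, $(R_1,R_2)\in\cic$ implies
\[
\big([R_1-2]^+,\,[R_2-1]^+\big)\in\cob .
\]
\end{thm}
\begin{IEEEproof}
By Fano's inequality, and since $\cob$ is closed, it suffices to treat $R_i=\frac1nI(X_i^n;Y_i^n)$ for independent inputs $X_1^n,X_2^n$ that meet the power constraints. We may take them to have zero mean. Put
\[
r_i:=\tfrac1nI(X_i^n;Y_j^n|X_j^n),\qquad p_i:=\frac1{1+I_j}.
\]

\emph{Outer bound.} We follow the side-information argument of \cite{etw,telatar}. For $b\ge0$, let $B^n:=\sqrt{S_i}\,X_i^n+\sqrt b\,X_j^n+Z_i^n$. Then
\[
\tfrac1nI(X_1^n,X_2^n;B^n)\le\min\big(\mug(p_iS_i+b)+r_i,\ \mug(S_i+b)\big).
\]
The second term is the Gaussian maximum-entropy bound. For the first, also reveal $T^n:=\sqrt{I_j}\,X_i^n+\tilde Z^n$, where $\tilde Z^n$ is fresh standard Gaussian noise. The information is then at most $nr_i+h(B^n|T^n)-h(Z_i^n)$. The residual
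\[
X_i^n-p_i\sqrt{I_j}\,T^n=p_i\big(X_i^n-\sqrt{I_j}\,\tilde Z^n\big)
\]
has power at most $p_i$, so $h(B^n|T^n)-h(Z_i^n)\le n\,\mug(p_iS_i+b)$.

Now $nR_i\le I(X_i^n;Y_i^n|X_j^n)$ and $n(R_i+r_j)=I(X_1^n,X_2^n;Y_i^n)$. Taking $b=0$ and $b=I_i$ gives
\begin{subequations}
\label{eq:etw}
\begin{align}
R_i&\le\min\big(\mug(p_iS_i)+r_i,\ \mug(S_i)\big),\\
R_i+r_j&\le\min\big(\mug(p_iS_i+I_i)+r_i,\ \mug(S_i+I_i)\big).
\end{align}
\end{subequations}

\emph{Inner bound.} Take $N=\lfloor2^{r_1}\rfloor$, so that $r_1-1\le\log N\le r_1$. Use the mixed inputs of \cite{journal} with a power split as in \cite{etw}:
\begin{align*}
X_1&=\sqrt{1-p_1}\,D+\sqrt{p_1}\,V_1,\\
X_2&=\sqrt{1-p_2}\,U+\sqrt{p_2}\,V_2,
\end{align*}
where $D\sim\pam(N)$ and $U,V_1,V_2\sim\mathcal N(0,1)$ are independent.

At receiver~1, apply the first bound of Lemma~\ref{lem:all} with $t=(1-p_1)S_1$ and $\nu=p_2I_1\le1$. The choices $s=p_1S_1$ and $s=p_1S_1+(1-p_2)I_1$ give, by \eqref{eq:etw},
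\begin{align*}
I(X_1;Y_1|U)&\ge\min\big(\mug(p_1S_1)+r_1,\,\mug(S_1)\big)-2\\
&\ge R_1-2,\\
I(X_1,U;Y_1)&\ge\min\big(\mug(p_1S_1+I_1)+r_1,\,\mug(S_1+I_1)\big)-2\\
&\ge R_1+r_2-2.
\end{align*}
At receiver~2, apply the second bound with $t=(1-p_1)I_2$ and $\nu=p_1I_2\le1$. The choices $s=S_2$ and $s=p_2S_2$ give, again by \eqref{eq:etw},
\begin{align*}
I(X_2;Y_2)&\ge\min\big(\mug(S_2),\,\mug(S_2+I_2)-r_1\big)-1\\
&\ge R_2-1,\\
I(X_2;Y_2|U)&\ge\min\big(\mug(p_2S_2),\,\mug(p_2S_2+I_2)-r_1\big)-1\\
&\ge R_2-r_2-1.
\end{align*}
Thus $(R_1-2,R_2-1)$ satisfies \eqref{eq:hk}, which proves the claim when both entries are non-negative. If an entry is negative, silence that user. The other user $i$ then attains $\mug(S_i)\ge R_i$.
\end{IEEEproof}

\section{Conclusion}
In the symmetric G-IC with $\inr\ge\snr$, withholding the interfering codebook from one receiver costs at most two bits of sum-capacity. Each user gives up half a bit in Theorem~\ref{thm:ach}, and at most one further bit is lost because the constellation size is an integer. For arbitrary positive gains, the same rounding bound and Han--Kobayashi coding give the whole region to within two bits and one bit for the two users. We do not claim that these constants are the best possible.

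\end{document}
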